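\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\Mtt}{\mathcal M_{\mathrm{tt}}}
\newcommand{\Mpo}{\mathcal M_{\mathrm{po}}}
\newcommand{\Mcw}{\mathcal M_{\mathrm{cw}}}
\newcommand{\Mlat}{\mathcal M_{\mathrm{lat}}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\bi}{\leftrightarrow}
\newcommand{\Tr}{\mathcal T}
\newcommand{\F}{\mathbb F}
\newcommand{\vx}[1]{\mathsf{#1}}

\title{When do counterfactuals add anything to a target trial?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Target trial emulation can be formalized without counterfactuals, by placing assumptions only on the distributions that trials would produce. We determine whether anything is lost by doing so, for every causal diagram with unmeasured confounding and every choice of treatments. Counterfactuals never supply a new identification formula. Their remaining content is governed by an easily computed set of vertices, which we call the core. If the core is empty, every admissible family of trial distributions has a potential outcome representation. Otherwise, some admissible trials are at total variation distance arbitrarily close to one from all potential outcome models. When mediators can be intervened on, counterfactuals tighten the bounds that observational data place on causal effects if and only if a connected component of the core contains a treatment and one of its children. We also give a necessary and sufficient condition for potential outcomes with cross-world independence, such as strong ignorability, to have no testable consequences.
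\end{abstract}

\section{Introduction}

We study the problem of predicting the results of a randomized trial from an observational study and a causal diagram. The diagram may contain several treatments and unmeasured common causes, so the prediction is in general a set of distributions. We ask whether this set depends on the formal language in which the diagram is read.

Yiu, Fong, Walker and Holmes (2022) argued that counterfactuals can be dispensed with whenever a population-scale trial would settle the question of interest. Building on Dawid (2021), they state their assumptions as properties of the observational and experimental distributions. They point out that what a potential outcome model adds, namely unit-level identities and independences across worlds, cannot be checked by a trial. Their formal development covers one treatment with measured confounders, and they sketch extensions to longitudinal data, latent variables and partial compliance.

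This leaves open how far the argument reaches. An assumption that cannot be checked directly may still restrict distributions that can be observed. If it does, an analyst who drops it will report wider bounds than one who keeps it.

We give graphical criteria that decide the matter. Call a set of variables \emph{divided} if it is connected by unmeasured confounding and none of its members is affected by all the treatments that affect the set. The \emph{core} is the union of the divided sets. Our findings are as follows.
\begin{enumerate}
\item On every diagram, an identification formula derived with counterfactuals also holds without them (Proposition~\ref{prop:eq}).
\item Counterfactuals have no testable content if and only if the core is empty. When it is not, a single trial participant can suffice to refute them (Theorem~\ref{thm:exist}).
\item Counterfactuals tighten bounds on causal effects if a component of the core contains a treatment and its child. When mediators can be intervened on, they do so only then (Theorem~\ref{thm:bounds}).
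\item Cross-world independence is also without testable content if and only if, in addition to the core being empty, one further pattern is absent (Theorem~\ref{thm:cw}).
\end{enumerate}

\subsection{Related work}

The case against counterfactuals goes back to Dawid (2000). Richardson and Robins (2023) relate Dawid's decision-theoretic model to a version of single-world intervention graphs that requires no joint law across interventions. Ghassami and Shpitser (2021) develop identification theory that applies to both frameworks when only some variables admit interventions. Zhao (2025) studies potential outcome models defined directly on mixed graphs. Gill and Robins (2001) showed that counterfactuals can always be constructed in a sequentially randomized study, where time order is the only restriction on what affects what.

Particular diagrams are known to behave differently. Bell's theorem gives one (Bell, 1964; Clauser et al., 1969; Fine, 1982), and Robins et al.\ (2015) express it in the language of causal inference. The instrumental variable diagram gives another. There the bounds of Manski (1990) and those of Balke and Pearl (1997) correspond to different readings of one graph (Swanson et al., 2018). Gachechiladze et al.\ (2020) and Lauand et al.\ (2024) study related gaps with interventional data in quantum causal inference. These examples are not ours. Our contribution is the classification of all diagrams, which to our knowledge is new.

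Two earlier classifications are close in spirit. Vorob'ev (1962) determined when all consistent families of marginals have a joint law. He imposes no independence constraints, and such constraints change the answer here. Henson et al.\ (2014) and Evans (2023) ask when a latent variable model restricts one observational distribution beyond its conditional independences. Latent variables are a stronger assumption than potential outcomes, and we return to them in Corollary~\ref{cor}.

Our proofs borrow the parity distributions of Popescu and Rohrlich (1994) and Buhrman and Massar (2005), an example of Fritz (2012), and the signed representations of Abramsky and Brandenburger (2011). Proposition~\ref{prop:eq} is analogous to the result of Evans (2018) for latent variable models.

Section~\ref{sec:frame} defines the models and Section~\ref{sec:main} states the results. Section~\ref{sec:ill} applies them to several study designs. All proofs are in the appendix.

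\section{Causal framework}\label{sec:frame}

\subsection{Set-up}

Let $G$ be an acyclic directed mixed graph on a finite set $V$. A bidirected edge $i\bi j$ allows for an unmeasured common cause, and we then call $i$ and $j$ \emph{siblings}. Each vertex carries a variable $Z_i$ with a finite state space. A nonempty set of vertices is \emph{connected} if it is connected by bidirected edges within the set. The \emph{districts} of a set are its maximal connected subsets.

Let $\Tr\subseteq V$ be the treatments, meaning the variables on which one can intervene. As in Yiu et al.\ (2022), we distinguish the natural value $Z_k$ of a treatment from its assigned value $T_k$. The \emph{trial graph} $G^*$ is obtained by adding a vertex $T_k$ for each $k\in\Tr$ and replacing every edge $k\to i$ by $T_k\to i$. We write $G^\circ$ for $G^*$ with the vertices $T_k$ deleted.

In the \emph{fully randomized trial}, the $T_k$ are independent and uniform. The object of interest is the kernel $P(z\mid t)$ giving the law of $Z$ when $T=t$.

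\begin{assumption}[Trial Markov property]\label{a1}
In the fully randomized trial, $(Z,T)$ satisfies every conditional independence given by m-separation in $G^*$.
\end{assumption}

Here m-separation is the extension of d-separation to mixed graphs (Richardson, 2003). The next assumption links the regimes.

\begin{assumption}[Distributional consistency]\label{a2}
If the treatments in $B\subseteq\Tr$ are set to $t_B$ and the others take their natural values, then $Z$ has probability function $z\mapsto P(z\mid t_B,z_{\Tr\setminus B})$.
\end{assumption}

Summing in reverse topological order shows that this is a probability function. Taking $B=\emptyset$ gives the \emph{observational law}
\[
p(z)=P(z\mid z_{\Tr}).
\]
An \emph{ordinary trial} is a regime of Assumption~\ref{a2} in which the natural values $Z_B$ are not recorded. The laws of the ordinary trials are the usual interventional distributions, together with $p$.

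We write $\Mtt$ for the set of kernels satisfying Assumption~\ref{a1}, with their regimes defined by Assumption~\ref{a2}. This is the \emph{target trial model}. For one treatment with measured confounders, it reduces to the model of Yiu et al.\ (2022, Theorem~1), apart from their positivity condition.

\subsection{Comparison with potential outcome models}

Say that treatment $k$ \emph{affects} vertex $i$ if $T_k$ is an ancestor of $i$ in $G^*$. Let $S_i$ be the set of treatments that affect $i$, and put $S_D=\bigcup_{i\in D}S_i$. The \emph{baseline} vertices are $N=\{i:S_i=\emptyset\}$.

\begin{assumption}[Potential outcomes]\label{a3}
There are random variables $Z_i(t)$ on one probability space such that $Z_i(t)$ depends on $t$ only through $t_{S_i}$, and $Z(t)$ has law $P(\cdot\mid t)$ for every $t$.
\end{assumption}

Let $\Mpo$ consist of the members of $\Mtt$ that satisfy Assumption~\ref{a3}. Recursive substitution then defines the variables of every other regime on the same space, and consistency holds unit by unit. This is the single-world model of Robins (1986) and Richardson and Robins (2013), stated for the measured variables. Its only addition to $\Mtt$ is that the absence of a directed path is a statement about each unit.

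\begin{assumption}[Cross-world independence]\label{a4}
The variables in Assumption~\ref{a3} can be chosen so that, for every nonempty set $W$ of assignments, the vectors $Z_i(W)=(Z_i(t):t\in W)$, $i\in V$, satisfy every conditional independence given by m-separation in $G^\circ$.
\end{assumption}

Let $\Mcw$ consist of the members of $\Mpo$ that satisfy Assumption~\ref{a4}. For a binary treatment with measured confounders, this assumption is strong ignorability.

Finally, let $\Mlat$ contain the kernels generated by structural equations (Pearl, 2009). In these, each $Z_i$ is a function of its parents in $G^*$ and of independent exogenous variables, and any two vertices sharing an exogenous variable are siblings. The vectors $Z_i(W)$ then obey structural equations on $G^\circ$, so
\[
\Mlat\subseteq\Mcw\subseteq\Mpo\subseteq\Mtt .
\]
In particular, an analyst who writes the latent variables into the model has already accepted every testable consequence of Assumptions~\ref{a3} and~\ref{a4}.

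\section{The empirical content of counterfactuals}\label{sec:main}

\subsection{Identification formulas}

We begin with the part of the counterfactual-free position that holds on every diagram.

\begin{proposition}[No new equations]\label{prop:eq}
A polynomial in the probabilities $P(z\mid t)$ that vanishes at every strictly positive member of $\Mpo$ vanishes at every strictly positive member of $\Mtt$.
\end{proposition}

An identification formula equates a trial quantity with an expression in $p$ built from sums, products and ratios. Clearing denominators gives a polynomial identity. Under positivity, any such formula proved from Assumption~\ref{a3} therefore holds without it. The two models can differ only through inequalities.

\subsection{Existence of potential outcomes}

\begin{definition}
A connected set $D$ is \emph{divided} if $S_i\ne S_D$ for every $i\in D$. The \emph{core} $C$ is the union of all divided sets.
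\end{definition}

Each district of $C$ is a union of divided sets and hence is divided. The core can be found in polynomial time: repeatedly delete a vertex $i$ for which $S_i=S_D$, where $D$ is its district among the remaining vertices. No member of a divided set is ever deleted, and when the process stops every remaining district is divided.

Let $d(P,P')$ be the total variation distance between the laws of one participant's record $(Z,T)$ in the fully randomized trial. Define
\[
\Delta(G,\Tr)=\sup_{\text{state spaces}}\ \sup_{P\in\Mtt}\ \inf_{P'\in\Mpo}d(P,P').
\]

\begin{theorem}[A zero--one law]\label{thm:exist}\leavevmode
\begin{itemize}
\item[(i)] If the core is empty, then $\Mpo=\Mtt$ for all state spaces.
\item[(ii)] If the core is nonempty, then $\Delta(G,\Tr)=1$. There is also a strictly positive $P\in\Mtt$ with binary treatments whose ordinary trials are not jointly reproduced by any member of $\Mpo$.
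\item[(iii)] The core is nonempty if and only if there are treatments $a,b$ and a path $i\bi\cdots\bi j$, with $i\neq j$, such that $i$ is the only vertex of the path affected by $a$ and $j$ is the only one affected by $b$.
\end{itemize}
\end{theorem}

The core is empty whenever the sets $S_i$ are totally ordered by inclusion. With a single treatment, potential outcomes therefore have no testable content under any pattern of confounding. Part (ii) shows that the failure on other diagrams does not rely on recording natural treatment values.

\subsection{Bounds from observational data}

A testable restriction need not improve a prediction, since it may concern only quantities that are already identified. For a model $\mathcal M$, let $\mathcal M(p)$ be the set of its members with observational law $p$. The sharp bounds on an estimand are its extreme values over $\mathcal M(p)$. Call a district of the core \emph{active} if it contains a treatment and one of that treatment's children in $G$.

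\begin{theorem}[When counterfactuals tighten bounds]\label{thm:bounds}\leavevmode
\begin{itemize}
\item[(i)] Suppose that the core has an active district. Then there are state spaces with binary treatments, a strictly positive $p$ with $\Mpo(p)\ne\emptyset$, and a linear function $\theta$ of the laws of the ordinary trials, such that
\[
\sup_{P\in\Mpo(p)}\theta(P)<\sup_{P\in\Mtt(p)}\theta(P).
\]
\item[(ii)] Suppose that the core has no active district, and that
\begin{equation}\label{eq:H}
\text{every parent in $G$ of a core vertex belongs to }\Tr\cup C\cup N.
\end{equation}
Then $\Mpo(p)=\Mtt(p)$ for all state spaces and every strictly positive $p$ with $\Mpo(p)\neq\emptyset$.
\end{itemize}
\end{theorem}

Condition \eqref{eq:H} holds if every non-baseline vertex with a child is a treatment. It thus holds under the common convention that all variables admit interventions. In that setting there are exactly three kinds of diagram. With an empty core, counterfactuals add nothing. With a nonempty core and no active district, they can be refuted by observational data, but they change no prediction when they are not refuted. With an active district, they can tighten the bounds.

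\subsection{Cross-world independence}

An independence between worlds is never observed directly. However, a variable that a treatment does not affect takes the same value in two worlds, and this can tie the worlds together.

\begin{definition}
An \emph{obstruction} consists of a connected set $D$, a treatment $a\in S_D$, and distinct vertices $x,y$, each in $D$ or a parent of $D$ in $G^\circ$, with the following property. The vertices $x$ and $y$ are m-separated in $G^\circ$ by some set $K\subseteq V\setminus\{x,y\}$ that contains every vertex of $D\setminus\{x,y\}$ affected by $a$.
\end{definition}

\begin{theorem}[Testability of cross-world independence]\label{thm:cw}
The equality $\Mcw=\Mtt$ holds for all state spaces if and only if the core is empty and there is no obstruction. If there is an obstruction, then for some state spaces $\Mpo\setminus\Mcw$ contains a strictly positive kernel.
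\end{theorem}

The criterion becomes local when all variables admit interventions, and we can then treat structural equations too. Write $n(i)$ for the set consisting of $i$ and its siblings.

\begin{corollary}[Fully intervenable diagrams]\label{cor}
Suppose that every vertex with a child is a treatment, so that $S_i$ is the set of parents of $i$ in $G$.
\begin{itemize}
\item[(i)] There is an obstruction if and only if there is a path $i\bi k\bi j$ with $j\notin n(i)$ and $S_i\not\subseteq S_k$.
\item[(ii)] The equality $\Mlat=\Mtt$ holds for all state spaces if and only if the ends of every bidirected edge can be named $i,j$ so that $S_i\subseteq S_j$ and $n(i)\subseteq n(j)$.
\end{itemize}
\end{corollary}

\section{Illustration}\label{sec:ill}

Table~\ref{tab} applies the criteria to six designs. The first two are the single-treatment and longitudinal diagrams of Yiu et al.\ (2022), with the latent variable in the second replaced by a bidirected edge. On both, even cross-world independence has no testable content.

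\begin{table}[h]
\centering\small
\caption{The criteria applied to six designs. Equalities refer to all state spaces, and ``tighter bounds'' compares $\Mpo$ with $\Mtt$.}\label{tab}
\medskip
\begin{tabular}{|l|c|ccc|}\hline
Diagram & Treatments & $\Mpo=\Mtt$ & Tighter bounds & $\Mcw=\Mtt$\\ \hline
$\vx X\to\vx A\to\vx Y$, \ $\vx X\to\vx Y$ & $\vx A$ & yes & no & yes\\
$\vx A\to\vx X\to\vx B\to\vx Y$, \ $\vx X\to\vx Y$, \ $\vx X\bi\vx B$ & $\vx A,\vx B$ & yes & no & yes\\
$\vx B\to\vx A\to\vx Y$, \ $\vx A\bi\vx Y$ & $\vx A$ & yes & no & no\\
$\vx A\to\vx Y\bi\vx W\leftarrow\vx B$ & $\vx A,\vx B$ & no & no & no\\
$\vx B\to\vx A\to\vx Y$, \ $\vx A\bi\vx Y$ & $\vx A,\vx B$ & no & yes & no\\
$\vx B\to\vx W\bi\vx A\bi\vx Y$, \ $\vx A\to\vx Y$ & $\vx A,\vx B$ & no & yes & no\\ \hline
\end{tabular}
\end{table}

In the two examples below, sans-serif letters denote natural values and $a,b$ denote assigned values.

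\begin{example}[Partial compliance]
The fifth design has an allocation $\vx B$ and a received treatment $\vx A$. Here is an extreme case of the known gap for instrumental variables. Let $\vx A,\vx B$ be independent fair bits, and let $\vx Y=\vx A+ab$ modulo $2$. This kernel is in $\Mtt$, and the average effect of $\vx A$ on $\vx Y$ is zero.

Observationally, $\vx Y=\vx A(1-\vx B)$. Potential outcomes can reproduce this law: take a fair bit $\xi$ and put $\vx A(b)=b+\xi$ modulo $2$ and $\vx Y(a)=a\xi$. In any potential outcome model for the law, $\vx A(0)=1$ forces $\vx Y(1)=1$, and $\vx A(1)=1$ forces $\vx Y(1)=0$. These two events each have probability $1/2$, so they are complementary. Every unit is then untreated under some allocation, which forces $\vx Y(0)=0$. The counterfactual analysis thus concludes that the average effect is exactly $1/2$.
\end{example}

\begin{example}[A treatment that affects only an auxiliary outcome]
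In the sixth design, $\vx B$ has no effect on $\vx A$ or $\vx Y$. Code all variables as $\pm1$. Let $\vx B$ be an independent fair sign, and give $(\vx W,\vx A,\vx Y)$ the density
\[
(1+\vx W/2)\{1+\vx{WAY}+\delta(\vx A-a)\vx Y\}-\gamma(a,b)\,\vx{WAY}
\]
with respect to the uniform law, where $\gamma(-1,-1)=3/4$ and $\gamma=1/4$ otherwise. This is a case of \eqref{eq:rho} below. It belongs to $\Mtt$ for $0\le\delta\le1/12$ and to $\Mpo$ for $\delta=0$. Its observational law $p$ does not depend on $\delta$, and the mean outcome under $a=1$ is $\mu=-\delta$.

Write $\vx A=a\{2\cdot 1(\vx A=a)-1\}$ and use the independence of $\vx W$ and $\vx Y$ given $(a,b)$. This shows that the functional in \eqref{eq:bell} equals $2-\mu$ throughout $\Mtt(p)$. Potential outcomes therefore give the sharp bound $\mu\ge0$, while the target trial model allows $\mu=-1/12$.
\end{example}

\section{Discussion}

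The counterfactual-free account of target trial emulation loses no identification formula on any diagram. When the core is empty, it loses nothing at all relative to the single-world potential outcome model. On the remaining diagrams, the choice of framework is a substantive assumption.

Kernels outside $\Mpo$ cannot be produced by ordinary latent confounders, and we do not suggest that they arise in medical studies. They show which conclusions follow from assumptions about trial distributions alone. To go further, the analyst must assume something about units or latent variables, as Dawid (2003) does in deriving the Balke--Pearl bounds.

Three questions remain open here. Theorem~\ref{thm:bounds} does not classify diagrams that have no active district and violate \eqref{eq:H}. It decides whether some causal contrast has tighter bounds, and a criterion for one prespecified contrast would be finer. Finally, we have compared $\Mlat$ with $\Mtt$ only when every vertex with a child is a treatment.

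\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abramsky, S. and Brandenburger, A. (2011). The sheaf-theoretic structure of non-locality and contextuality. \emph{New J. Phys.} 13, 113036.

Balke, A. and Pearl, J. (1997). Bounds on treatment effects from studies with imperfect compliance. \emph{J. Amer. Statist. Assoc.} 92, 1171--1176.

Bell, J. S. (1964). On the Einstein Podolsky Rosen paradox. \emph{Physics} 1, 195--200.

Buhrman, H. and Massar, S. (2005). Causality and Tsirelson's bounds. \emph{Phys. Rev. A} 72, 052103.

Clauser, J. F., Horne, M. A., Shimony, A. and Holt, R. A. (1969). Proposed experiment to test local hidden-variable theories. \emph{Phys. Rev. Lett.} 23, 880--884.

Dawid, A. P. (2000). Causal inference without counterfactuals. \emph{J. Amer. Statist. Assoc.} 95, 407--424.

Dawid, A. P. (2003). Causal inference using influence diagrams: the problem of partial compliance. In \emph{Highly Structured Stochastic Systems}. Oxford University Press.

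Dawid, A. P. (2021). Decision-theoretic foundations for statistical causality. \emph{J. Causal Inference} 9, 39--77.

Evans, R. J. (2018). Margins of discrete Bayesian networks. \emph{Ann. Statist.} 46, 2623--2656.

Evans, R. J. (2023). Latent-free equivalent mDAGs. \emph{Algebraic Statistics} 14, 3--16.

Evans, R. J. and Richardson, T. S. (2014). Markovian acyclic directed mixed graphs for discrete data. \emph{Ann. Statist.} 42, 1452--1482.

Fine, A. (1982). Hidden variables, joint probability, and the Bell inequalities. \emph{Phys. Rev. Lett.} 48, 291--295.

Fritz, T. (2012). Beyond Bell's theorem: correlation scenarios. \emph{New J. Phys.} 14, 103001.

Gachechiladze, M., Miklin, N. and Chaves, R. (2020). Quantifying causal influences in the presence of a quantum common cause. \emph{Phys. Rev. Lett.} 125, 230401.

Ghassami, A. and Shpitser, I. (2021). Partially intervenable causal models. arXiv:2110.12541.

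Gill, R. D. and Robins, J. M. (2001). Causal inference for complex longitudinal data: the continuous case. \emph{Ann. Statist.} 29, 1785--1811.

Henson, J., Lal, R. and Pusey, M. F. (2014). Theory-independent limits on correlations from generalized Bayesian networks. \emph{New J. Phys.} 16, 113043.

Lauand, P., Bekele, B. N. and Wolfe, E. (2024). Quantum non-classicality from causal data fusion. arXiv preprint.

Manski, C. F. (1990). Nonparametric bounds on treatment effects. \emph{Amer. Econ. Rev.} 80, 319--323.

Pearl, J. (2009). \emph{Causality}, 2nd edn. Cambridge University Press.

Popescu, S. and Rohrlich, D. (1994). Quantum nonlocality as an axiom. \emph{Found. Phys.} 24, 379--385.

Richardson, T. S. (2003). Markov properties for acyclic directed mixed graphs. \emph{Scand. J. Statist.} 30, 145--157.

Richardson, T. S. and Robins, J. M. (2013). Single world intervention graphs (SWIGs). Working Paper 128, Center for Statistics and the Social Sciences, University of Washington.

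Richardson, T. S. and Robins, J. M. (2023). Potential outcome and decision theoretic foundations for statistical causality. arXiv:2302.03899.

Robins, J. M. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. \emph{Math. Modelling} 7, 1393--1512.

Robins, J. M., VanderWeele, T. J. and Gill, R. D. (2015). A proof of Bell's inequality in quantum mechanics using causal interactions. \emph{Scand. J. Statist.} 42, 329--335.

Swanson, S. A., Hern\'an, M. A., Miller, M., Robins, J. M. and Richardson, T. S. (2018). Partial identification of the average treatment effect using instrumental variables. \emph{J. Amer. Statist. Assoc.} 113, 933--947.

Vorob'ev, N. N. (1962). Consistent families of measures and their extensions. \emph{Theory Probab. Appl.} 7, 147--163.

Yiu, A., Fong, E., Walker, S. and Holmes, C. (2022). Causal predictive inference and target trial emulation. arXiv:2207.12479.

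Zhao, Q. (2025). On statistical and causal models associated with acyclic directed mixed graphs. arXiv:2501.03048.
\par\endgroup

\appendix
\section{Proofs}

\subsection{Preliminaries}

A set of vertices is \emph{ancestral} if it contains the parents of its members. The \emph{augmented graph} of an ancestral set $U$ joins two vertices whenever both belong to $D\cup\pa(D)$ for some district $D$ of $U$. Richardson (2003) proved that $I$ and $J$ are m-separated by $K$ if and only if $K$ separates them in the augmented graph of the smallest ancestral set containing $I\cup J\cup K$. Two facts follow.
\begin{itemize}
\item[(F1)] A law satisfies all m-separations if its margin on every ancestral set $U$ is a product of nonnegative functions, each depending only on $D\cup\pa(D)$ for some connected $D\subseteq U$.
\item[(F2)] Suppose that a law satisfies all m-separations. Let $U$ be ancestral, let $i\in U$ have no child in $U$, and let $D$ be its district in $U$. Then the conditional law of $i$ given the rest of $U$ depends only on $(D\cup\pa(D))\setminus\{i\}$.
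\end{itemize}
For subsets of $V$, ``ancestral'' and ``child'' refer to $G^\circ$ unless stated otherwise. We apply (F2) to $P\in\Mtt$ by adjoining all the $T_k$ to such a set, and $\pa(D)$ then includes assigned treatments. Assumption~\ref{a1} also implies that the margin $P(z_U\mid t)$ depends only on $t_{S_U}$, for every $U\subseteq V$.

Order the distinct sets $S_i$ linearly in a way that extends inclusion. Order the vertices accordingly, breaking ties by a topological order of $G$, and denote the result by $\prec$. An edge $i\to j$ of $G^\circ$ implies $S_i\subseteq S_j$, so $\prec$ is a topological order of $G^\circ$.

\begin{lemma}[Extension from the core]\label{lem:ext}
Suppose that $U_0=C\cup N$ is ancestral. List the other vertices as $i_1\prec i_2\prec\cdots$ and put $U_j=U_0\cup\{i_1,\dots,i_j\}$. Then $U_j$ is ancestral, $i_j$ has no child in $U_j$, and its district $D$ in $U_j$ satisfies $S_D=S_{i_j}$. If $P\in\Mtt$ and its margin on $U_0$ satisfies Assumption~\ref{a3}, then $P\in\Mpo$.
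\end{lemma}

\begin{proof}
The first two claims hold because $U_0$ is ancestral and $\prec$ is topological. Since $i_j\notin C$, the set $D$ is not divided, so some $i\in D$ has $S_i=S_D$. Any divided set containing $i$ would lie in $C\subseteq U_j$, hence in $D$, which is impossible. Thus $i\notin C$. Also $i\notin N$, because $S_i\supseteq S_{i_j}\ne\emptyset$. Therefore $i\preceq i_j$, which forces $S_i=S_{i_j}$.

Suppose that potential outcomes have been constructed on $U_{j-1}$. By (F2), the conditional law of $Z_{i_j}$ given $Z_{U_{j-1}}$ and $t$ involves only $D\cup\pa(D)$. Evaluated at $Z_{U_{j-1}}(t)$, it therefore depends on $t$ only through $t_{S_{i_j}}$. Draw $Z_{i_j}(t)$ from this law, independently for distinct values of $t_{S_{i_j}}$. Then $Z_{U_j}(t)$ has the required law for every $t$.
\end{proof}

In all our counterexamples, $Z_i=(M_i,R_i)$ consists of a \emph{mask} $M_i$ and a possibly empty \emph{message} $R_i$.

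\begin{lemma}[Constructing kernels]\label{lem:make}
Suppose that each $R_i$ is a function of independent noise and of the messages and assigned values at its parents in $G^*$. Suppose also that, for every $U\subseteq V$, the law of $M_U$ given $(R,t)$ is a product of nonnegative factors of the following form: for some connected $E\subseteq U$, the factor depends only on $M_E$ and on the messages and assigned values in $E\cup\pa(E)$. Then the kernel belongs to $\Mtt$.
\end{lemma}

\begin{proof}
For ancestral $U$, sum out the masks outside $U$. The resulting factors involve no message outside $U$, so those messages can be summed out in reverse topological order. Now apply (F1).
\end{proof}

We use two devices with this lemma.

\emph{Relays.} If $a\in S_D$, choose a directed path in $G^*$ from $T_a$ to a vertex of $D$. Give each interior vertex a message coordinate that copies its predecessor on the path. This makes $t_a$, or any chosen function of it, available in $\pa(D)$. Interior vertices are never treatments, so relays do not enlarge the state spaces of treatments.

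\emph{Parity constraints.} Let the masks be independent and uniform on a finite field, conditioned on $\sum_{i\in D}M_i=h$. Here $D$ is connected and $h$ is a function of the messages and assigned values in $D\cup\pa(D)$. Lemma~\ref{lem:make} applies, because $M_U$ is uniform unless $D\subseteq U$.

The lemma still applies if each copy is replaced by a uniform value with probability $\varepsilon$, and the constraint is dropped with probability $\varepsilon$. This \emph{noisy version} is strictly positive and converges to the original kernel as $\varepsilon\to0$.

\subsection{Proof of Proposition~\ref{prop:eq}}

\begin{proof}
We first show that $\Mpo$ contains every $P\in\Mtt$ close enough to the uniform kernel $u$. Write the Hoeffding decomposition
\[
P(z\mid t)/u(z)=1+\sum_{U\ne\emptyset}h_U(z_U,t),
\]
where $h_U$ averages to zero in each coordinate $z_i$, $i\in U$. Since $h_U$ is computed from the margin on $U$, it depends on $t$ only through $t_{S_U}$.

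A response table is a collection $f=(f_i)$ of maps $t_{S_i}\mapsto z_i$. With respect to the uniform law on tables, consider the density
\[
1+\sum_{U\ne\emptyset}\ \sum_{s}h_U(f_U(s),s),
\]
where $s$ ranges over the assignments to $S_U$. It is nonnegative when $P$ is close to $u$. Condition the uniform law on $f(t)=z$. If $s\ne t_{S_U}$, then $s_{S_i}\neq t_{S_i}$ for some $i\in U$. The entry $f_i(s)$ is then still uniform and independent of the other entries, so the term averages to zero. The remaining terms sum to $P(z\mid t)/u(z)$. Hence $Z(t)=f(t)$ satisfies Assumption~\ref{a3}.

Evans and Richardson (2014, Sections 5--6) show that the strictly positive laws satisfying the m-separations of an acyclic directed mixed graph are the image of an open subset of Euclidean space under a polynomial map. The coordinates are conditional probabilities. They include the marginal probabilities of each vertex that has no parents or siblings. Apply this to $G^*$ and fix the coordinates for the $T_k$ at their uniform values. This gives a polynomial parametrization of the strictly positive members of $\Mtt$ by an open set. Composed with it, the given polynomial vanishes near the parameter of $u$, and so vanishes identically.
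\end{proof}

\subsection{Proof of Theorem~\ref{thm:exist}}

\begin{proof}
(i) The set $N$ is ancestral and its law does not depend on $t$. Apply Lemma~\ref{lem:ext}.

(iii) The vertices of such a path form a divided set, since none is affected by both $a$ and $b$. Conversely, let $D$ be a minimal divided set. It has at least two vertices, so a bidirected spanning tree of $D$ has two leaves $i\neq j$. The set $D\setminus\{i\}$ is connected and not divided, so it contains a vertex $i'$ with $S_{i'}=S_{D\setminus\{i\}}$. As $D$ is divided, $S_{i'}\ne S_D$. Some treatment $a$ therefore affects $i$ and no other vertex of $D$. Obtain $b$ from $j$ in the same way, and take the tree path from $i$ to $j$.

(ii) Let $D,a,b$ be the path and treatments from (iii), and let $r$ be prime. Take masks in $\F_r$, so that treatments have state space $\F_r$. Relay $t_a$ and $t_b$, and impose
\begin{equation}\label{eq:pr}
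\sum_{i\in D}M_i=t_at_b .
\end{equation}
The resulting $P\in\Mtt$ gives this event probability one.

Consider any member of $\Mpo$. Fix its potential outcomes and all assignments other than $t_a,t_b$. The left side of \eqref{eq:pr} then has the form $\phi(t_a)+\psi(t_b)$. Let $H\subseteq\F_r^2$ be the set on which equality holds, and let $\pi=|H|/r^2$. If $H$ contains all four points of $\{v,v'\}\times\{w,w'\}$, their alternating sum gives $(v-v')(w-w')=0$. For independent uniform $v,v',w,w'$, two applications of the Cauchy--Schwarz inequality give
\[
\pi^4\le\Pr\bigl(\{v,v'\}\times\{w,w'\}\subseteq H\bigr)\le 2/r .
\]
Thus $d(P,P')\ge1-(2/r)^{1/4}$ for all $P'\in\Mpo$. Letting $r\to\infty$ proves $\Delta(G,\Tr)=1$.

For $r=2$, the alternating sum shows that $\pi\le3/4$. A noisy version of $P$ with small $\varepsilon$ is therefore strictly positive and outside $\Mpo$.

It remains to show that, with binary treatments, the ordinary trials determine the kernel linearly. The indicator of $\{Z_k=z_k\}$ is either $1(Z_k=t_k)$ or $1-1(Z_k=t_k)$. Expanding the product over $k\in\Tr$ expresses $P(z\mid t)$ as a signed sum of the quantities
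\[
P\bigl(Z_{\Tr\setminus B}=t_{\Tr\setminus B},\ Z_{V\setminus\Tr}=z_{V\setminus\Tr}\mid t\bigr),\qquad B\subseteq\Tr .
\]
By Assumption~\ref{a2}, each is a probability in the ordinary trial that sets $B$ to $t_B$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bounds}}

\begin{proof}[Proof of (i)]
We construct a strictly positive member of $\Mpo$ at which an inequality valid on $\Mpo$ is tight. We then move across that inequality in a direction that leaves the observational law unchanged.

Let $D$ be an active district, containing a treatment $k$ and a vertex $\ell$ with $T_k\to\ell$. Let $D_0,D_1,\dots,D_m$ be the districts of $D\setminus\{k\}$, with $\ell\in D_0$ and $m\geq0$. Each contains a sibling of $k$. Since $D$ is divided, we can choose a minimal set $B\subseteq S_D$ that is contained in no $S_i$, $i\in D$. Its size $s$ is at least $2$.

Take masks and treatments in $\{\pm1\}$, and write $\chi_E=\prod_{i\in E}M_i$. Put $\sigma(t_B)=-1$ if all coordinates of $t_B$ equal $-1$, and $\sigma(t_B)=1$ otherwise.

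\emph{Step 1: an inequality.} Fix the assignments outside $B$. Every $P\in\Mpo$ satisfies
\begin{equation}\label{eq:bell}
\theta(P):=\sum_{t_B}\sigma(t_B)\,E[\chi_D\mid t]\le2^s-2 .
\end{equation}
Indeed, each $M_i(t)$ with $i\in D$ ignores some coordinate of $t_B$, so $\prod_{t_B}\chi_D(t)=1$. Since $\prod_{t_B}\sigma(t_B)=-1$, at least one of the $2^s$ products $\sigma(t_B)\chi_D(t)$ equals $-1$. By the last paragraph of the previous proof, $\theta$ is a linear function of the laws of the ordinary trials.

\emph{Step 2: a family of kernels.} Define
\[
c(t_B)=(1-2^{1-s})\,\sigma(t_B),\qquad g=\prod_{j=1}^m\Bigl(1+\tfrac12\chi_{D_j}\Bigr).
\]
Give $M_D$ the following density with respect to the uniform law:
\begin{equation}\label{eq:rho}
\rho_\delta=g\,\bigl\{1+\chi_D+\delta\,(M_k-t_k)\chi_{D_0}\bigr\}+2^{-m}\{c(\tilde t_B)-1\}\chi_D .
\end{equation}
Here $\tilde t_B$ is a relayed copy of $t_B$, in which each copying step flips the sign independently with probability $\varepsilon$. The other masks are independent fair signs. The function $\rho_\delta$ has mean one, and
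\begin{equation}\label{eq:mix}
\rho_0=2^{-m}\Bigl[\,1+c(\tilde t_B)\chi_D+\sum_{\emptyset\ne J\subseteq\{1,\dots,m\}}(1+\chi_D)\prod_{j\in J}(1+\chi_{D_j})\Bigr].
\end{equation}
Since $|c|<1$, we have $\rho_0>0$. Fix $\delta>0$ small enough that $\rho_\delta>0$. For $0<\varepsilon<1$, the resulting kernels $P_0$ and $P_\delta$ are strictly positive. They have the same observational law $p$, because $Z_k=M_k$ and the term in $\delta$ vanishes when $t_k=M_k$.

\emph{Step 3: both kernels belong to $\Mtt$.} It suffices to check Lemma~\ref{lem:make} for $U\subseteq D$. For $U=D$, use a single factor. For $U\ne D$, the last term of \eqref{eq:rho} averages to zero. Given $M_U$, the signs $\chi_{D_j}$ with $D_j\not\subseteq U$ are independent and fair under the uniform law, and we average over them.

If $k\in U$, the result depends only on the masks in $E=\{k\}\cup\bigcup_{D_j\subseteq U}D_j$, which is connected. It depends on $t_k$ only if $D_0\subseteq U$, and then $T_k\in\pa(E)$.

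If $k\notin U$, averaging over $M_k$ gives $g\,(1-\delta t_k\chi_{D_0})$. This has one factor for each $D_j$, and the factors with $D_j\not\subseteq U$ average to one. In both cases the lemma applies.

\emph{Step 4: $P_0\in\Mpo$.} Equation \eqref{eq:mix} is a mixture of $2^m$ densities. We draw the mixture component and the relay flips once for all worlds. The components with $J\ne\emptyset$ do not depend on $t$, so their masks can also be drawn once.

The remaining component $1+c\chi_D$ is the average, over $e\in\{\pm1\}^B$, of $1+\sigma_e\chi_D$, where $\sigma_e$ is $\sigma$ with its sign reversed at $e$. The function $\sigma_e$ takes the value $-1$ an even number of times. Written additively as a multilinear polynomial over $\F_2$, it therefore has no term of degree $s$. By minimality of $B$, the variables of each remaining monomial lie in some $S_i$ with $i\in D$. Hence $\sigma_e(t_B)=\prod_{i\in D}\tau_i(t_{B\cap S_i})$ for some sign-valued functions $\tau_i$.

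Draw $e$ uniformly, and draw signs $(\xi_i)_{i\in D}$ uniformly subject to $\prod_i\xi_i=1$. Set $M_i(t)=\xi_i\tau_i(\tilde t_{B\cap S_i})$. This has the required law and depends on $t$ only through $t_{S_i}$, as do the messages.

\emph{Step 5: $P_\delta$ violates \eqref{eq:bell}.} At $\varepsilon=0$, equation \eqref{eq:rho} gives
\[
E[\chi_D\mid t]=1+2^{-m}\{\delta+c(t_B)-1\}.
\]
Both $\sum\sigma$ and $\sum\sigma c$ equal $2^s-2$. Therefore $\theta(P_\delta)=(2^s-2)(1+2^{-m}\delta)>2^s-2$. The strict inequality persists for small $\varepsilon>0$.
\end{proof}

\begin{proof}[Proof of (ii)]
Condition \eqref{eq:H} says that $U_0=C\cup N$ is ancestral. We show that, within $\Mtt$, the law $p$ determines the margin $P(z_{U_0}\mid t)$. Every member of $\Mtt(p)$ then shares this margin with a member of $\Mpo(p)$, and Lemma~\ref{lem:ext} finishes the proof.

Let $U$ be ancestral, and order it by a topological order of $G$. Let $E_i$ be the district of $i$ among the vertices of $U$ up to and including $i$. The chain rule and (F2) give
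\[
P(z_U\mid t)=\prod_{i\in U}r_i(z,t),
\]
where $r_i$ is a conditional probability function for $z_i$ that involves only $E_i\cup\pa(E_i)$. Define $f_U(z)=P(z_U\mid z_\Tr)$, a function of the whole vector $z$. It satisfies $f_U\ge p>0$.

The function $f_U$ determines every $r_i(z,z_\Tr)$. To see this, note that this factor involves only coordinates up to $i$ and sums to one over $z_i$. Summing $f_U$ over the coordinates in $U$, in decreasing order, thus gives all the partial products. Their ratios are the factors.

We next show that $f_{U_j}$ determines $f_{U_{j-1}}$, in the notation of Lemma~\ref{lem:ext}. Write $v=i_j$ and let $D$ be its district in $U_j$. Since $v$ has no child in $U_j$, only the factors with $i\in D$ involve $z_v$. None of them involves $t_v$, because $S_D=S_v$ and $v\notin S_v$. Hence
\[
f_{U_{j-1}}(z)=\Bigl\{\sum_{z_v}\prod_{i\in D}r_i(z,z_\Tr)\Bigr\}\prod_{i\in U_j\setminus D}r_i(z,z_\Tr).
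\]
As $f_V=p$, it follows that $p$ determines the functions $r_i(z,z_\Tr)$ for $U=U_0$.

Adding a baseline sibling to a divided set leaves it divided. So each district of $U_0$ is a district of the core or a subset of $N$. A factor $r_i$ involves the natural value $z_k$ of a treatment only if $k\in E_i$, and it involves $t_k$ only if $E_i$ contains a child of $k$ in $G$. As no district is active, no factor involves both. Each $r_i(z,t)$ is therefore determined by its values at $t=z_\Tr$, and so $p$ determines $P(z_{U_0}\mid t)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cw}}

\begin{proof}[Proof of necessity]
By Theorem~\ref{thm:exist}, it is enough to prove the final claim. Let $(D,a,x,y)$ be an obstruction with separating set $K$. Take masks in $\F_2$. Give $x$ and $y$ independent uniform message coordinates $Q_x,Q_y\in\F_2^L$, where $2^L>4\cdot16^{|K|}$. Let $\beta(t_a)$ be the mask coordinate of the assigned value $t_a$. Relay this bit, and impose
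\[
\sum_{i\in D}M_i=\beta(t_a)\,\langle Q_x,Q_y\rangle .
\]
The kernel is in $\Mtt$. It is also in $\Mpo$: choose a vertex of $D$ affected by $a$, hold $Q_x$, $Q_y$ and all other masks fixed across worlds, and let the chosen mask satisfy the constraint.

Suppose that some potential outcomes for this kernel satisfy Assumption~\ref{a4}. Let $W=\{t^0,t^1\}$, where the two assignments differ only at $a$, and $\beta(t^0_a)=0$, $\beta(t^1_a)=1$. Add the constraints for the two worlds. The masks not affected by $a$ cancel, leaving
\[
\langle Q_x(t^1),Q_y(t^1)\rangle=\sum_{i\in D:\,a\in S_i}\{M_i(t^0)+M_i(t^1)\}
=\phi(Z_x(W))+\psi(Z_y(W))+\omega(Z_K(W))
\]
for some $\F_2$-valued functions $\phi,\psi,\omega$. The second equality uses the defining property of $K$.

Condition on $Z_K(W)$ and on the values of $\phi$ and $\psi$. Each vertex of $K$ carries at most two bits, so there are at most $4\cdot16^{|K|}$ cases. In each case, $Q_x(t^1)$ and $Q_y(t^1)$ are independent and have a constant inner product. Their support is thus a rectangle $H\times H'$ on which the inner product is constant. The matrix $((-1)^{\langle v,w\rangle})$ has operator norm $2^{L/2}$, so
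\[
|H||H'|\le(2^L|H||H'|)^{1/2},
\]
that is, $|H||H'|\le2^L$ (Lindsey's lemma). The rectangles must cover all $4^L$ pairs, contradicting the choice of $L$.

The set $\Mcw$ is closed, since it is the continuous image of a compact set of laws on response tables. A noisy version of the kernel with small $\varepsilon$ is therefore strictly positive and outside $\Mcw$. It remains in $\Mpo$, because the noise can be drawn once for all worlds.
\end{proof}

\begin{proof}[Proof of sufficiency]
Suppose that the core is empty and there is no obstruction. In this proof, parents and augmented graphs refer to $G^\circ$. Take $P\in\Mtt$, draw $Z_N$ once for all worlds, and construct the other potential outcomes as in Lemma~\ref{lem:ext}. We show that they satisfy Assumption~\ref{a4}.

Let $I$ and $J$ be m-separated by $K$. Call an ancestral set \emph{good} if it contains $I\cup J\cup K$ and $K$ separates $I$ from $J$ in its augmented graph. Good sets exist. Let $U$ be a maximal one. We claim that
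\begin{equation}\label{eq:closed}
\text{if $j\notin U$ has a sibling in a district $E$ of $U$, then $S_E\subseteq S_j$.}
\end{equation}
Suppose not. Then for some treatment $a$ there is an \emph{exposed} vertex, meaning a vertex outside $U$ that is not affected by $a$ and has a sibling in a district $E$ of $U$ with $a\in S_E$. Choose an exposed $j$ with no exposed proper ancestor. Let $E$ be a corresponding district, and let $i\in E$ be affected by $a$.

\emph{Step 1: all parents of $j$ lie in $U$.} Suppose that $v\in\pa(j)\setminus U$. Let $U'$ consist of $U$, $v$ and the ancestors of $v$. The vertices of $U'\setminus U$ are proper ancestors of $j$, so $a$ does not affect them. Also, $v$ has no child in $U'$.

The set $U'\setminus\{i,v\}$ cannot m-separate $i$ from $v$, or else $(E\cup\{j\},a,i,v)$ would be an obstruction. Thus $i$ and $v$ are adjacent in the augmented graph of $U'$. Since $v$ has no child there, its district in $U'$ contains $i$ or a child of $i$. That vertex is affected by $a$, so it lies in $U$. Follow a bidirected path in $U'$ from it to $v$. The first vertex outside $U$ is exposed and is a proper ancestor of $j$, a contradiction.

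\emph{Step 2: $U\cup\{j\}$ is good.} This set is ancestral by Step 1. Let $D$ be the district of $j$ in it, so that $a\in S_D$. The new augmented graph is obtained from the old one by making $D\cup\pa(D)$ a clique. Any two vertices $x,y$ of this clique other than $j$ were already adjacent. Otherwise $U\setminus\{x,y\}$ would m-separate them, and $(D,a,x,y)$ would be an obstruction. A path through $j$ can therefore be shortened to avoid $j$, so $K$ still separates $I$ from $J$. This contradicts maximality and proves \eqref{eq:closed}.

\emph{Step 3: factorization on $U$.} For $S\subseteq\Tr$, let
\[
V_S=\{i:S_i=S\},\qquad V_{<S}=\{i:S_i\subsetneq S\}.
\]
The construction generates the blocks $V_S$ in turn. Each draw in $V_S$ uses only $t_S$ and earlier vertices of $V_{<S}\cup V_S$. Given all earlier blocks, the vectors $Z_{V_S}(t)$ are therefore independent for distinct values of $t_S$, with laws $P(\cdot\mid Z_{V_{<S}}(t),t)$.

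The set $U_S=V_{<S}\cup(U\cap V_S)$ is ancestral. Every connected subset of $U_S$ that meets $V_S$ lies in $U$. Indeed, on a bidirected path starting in $U\cap V_S$, the first vertex $j$ outside $U$ has $S_j\supseteq S$ by \eqref{eq:closed}, so it cannot be in $U_S$.

Apply the chain rule and (F2) within $U_S$. This writes $P(z_{U\cap V_S}\mid z_{V_{<S}},t)$ as a product of factors, each depending only on $t_S$ and on $D\cup\pa(D)$ for a connected $D\subseteq U$. In particular, for any set $W$ of assignments, the conditional law of $Z_{U\cap V_S}(W)$ given all earlier blocks involves only $Z_U(W)$.

Multiply these factors over the distinct values of $t_S$ arising from $W$, and then over $S$. The law of $Z_U(W)$ is thus a product of functions on cliques of the augmented graph of $U$. Since $K$ separates $I$ from $J$ in that graph, $Z_I(W)$ and $Z_J(W)$ are independent given $Z_K(W)$.
\end{proof}

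\subsection{Proof of Corollary~\ref{cor}}

\begin{proof}
Here $G^\circ$ has only bidirected edges. So $K$ m-separates $x$ from $y$ exactly when they lie in different districts of $K\cup\{x,y\}$.

(i) Given the path and $a\in S_i\setminus S_k$, take $D=\{i,k,j\}$, $x=i$, $y=j$ and $K=\emptyset$. Conversely, suppose that there is no such path. Let $D$ be connected and let $a$ affect $i\in D$. Along a shortest path in $D$ starting at $i$, vertices two steps apart are not siblings. By induction, $a$ affects every interior vertex of the path. Any $x,y\in D$ are therefore joined through vertices of $D$ affected by $a$, which rules out an obstruction.

(ii) Suppose that the condition holds. We use the device of Henson et al.\ (2014) by which one vertex recomputes another. Order the vertices by $|S_i|+|n(i)|$. If $i$ is an earlier sibling of $j$, then $S_i\subseteq S_j$ and $n(i)\subseteq n(j)$. The district of $j$ among the vertices up to $j$ thus consists of $j$ and its earlier siblings. By (F2), any $P\in\Mtt$ is generated by letting $Z_j$ be a function of those siblings, $t_{S_j}$ and an independent variable $\epsilon_j$. After recursive substitution, $Z_j$ depends only on $t_{S_j}$, $\epsilon_j$ and the $\epsilon_i$ of its earlier siblings. Each $\epsilon_i$ is used by $i$ and its later siblings, and any two of these are siblings. Hence $P\in\Mlat$.

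Conversely, suppose that $\Mlat=\Mtt$ for all state spaces, and let $i\bi j$. By Theorem~\ref{thm:cw}, the core is empty and there is no obstruction. So $S_i$ and $S_j$ are nested, and by (i), $n(i)\subsetneq n(j)$ implies $S_i\subseteq S_j$. It remains to show that $n(i)$ and $n(j)$ are nested.

Otherwise, take $x\in n(i)\setminus n(j)$ and $y\in n(j)\setminus n(i)$. Following Fritz (2012), let $R,R',M$ be independent fair bits and set
\[
Z_x=R,\qquad Z_i=(R,M),\qquad Z_j=(R',M+RR'),\qquad Z_y=R'
\]
for every $t$, with addition modulo $2$ and all other variables independent. This law satisfies the m-separations of the path $x\bi i\bi j\bi y$, so it is in $\Mtt$.

Suppose that it has a structural representation, and fix $t$. The bit $R$ is a function of the exogenous variables of $x$, and also of those of $i$. By independence, it is almost surely a function of the group $\Lambda$ that they share, none of which is used by $j$. Likewise, $R'$ is a function of a group $\Lambda'$ shared by $y$ and $j$ and not used by $i$. Given all other exogenous variables, $Z_i$ and $Z_j$ are independent, and $R,R'$ are still fair. There are then bits $m_0,m_1,m_0',m_1'$ with $m_r+m'_{r'}=rr'$ for all $r,r'\in\{0,1\}$. Summing the four equations gives $0=1$, a contradiction.
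\end{proof}

\end{document}
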